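# A short proof that Deep Belief Networks are compact universal approximators

Claude

*Autonomous unpublished manuscript*

**Keywords:** Deep Belief Networks, Universal Approximation, Shift Registers

**Abstract**

Le Roux and Bengio (2010) proved that, when $n$ is a power of two, a Deep Belief Network with $2^n/n+1$ layers of $n$ units can approximate every distribution on $n$ bits. Their proof and its later refinements rely on families of synchronized Gray codes. We give a short, self-contained proof by induction, in which each layer adds one orbit of a twisted cyclic shift to the support of the distribution. The proof needs only $2^n/(2n)+1$ layers.

## 1 Introduction

A Deep Belief Network (DBN) generates a binary vector by drawing a sample from a Restricted Boltzmann Machine (RBM) and passing it down through layers of stochastic sigmoidal units (Hinton *et al.*, 2006). We are interested in how many layers it needs to approximate every distribution on $n$ bits, if no layer is wider than the visible one.

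Sutskever and Hinton (2008) obtained universal approximation with about $3\cdot 2^n$ layers of size $n+1$. Their method, called *sharing*, repeatedly transfers probability mass from one vector to another. Smirnov (2026) gives a concise account of that construction and strengthens it to exact representation of strictly positive distributions. Le Roux and Bengio (2010) observed that a single unit can carry out a transfer between neighboring vectors, so that one layer can carry out many. This led to their main theorem (their Theorem 4): for $n=2^t$, universal approximation is achieved with $2^n/n+1$ layers of size $n$. They suggested that up to a factor of two might still be gained. Montúfar and Ay (2011) gained it asymptotically, using $2^n/(2(n-b))$ hidden layers when $n=2^{b-1}+b$. The method was extended to other widths and non-binary units by Montúfar (2014), and to conditional distributions by Merkh and Montúfar (2022).

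These constructions of depth $O(2^n/n)$ schedule all the transfers in advance. Le Roux and Bengio, and Montúfar and Ay after them, split the coordinates into two blocks and attach a rotated Gray code on the second block to each value of the first. They then check that the resulting paths never make incompatible demands on a unit, and compute the visible distribution as a telescoping product along each path.

We prove the theorem of Le Roux and Bengio without any of these steps. Our main observation is that one sigmoidal unit can be random at two *opposite* inputs while copying its bit at all others. Together with a symmetry of the cube, this lets one layer perform a transfer along an arbitrary edge and along all of its images, $2n$ edges in total. No schedule is needed, since any edge leaving the current support will do. The argument uses no outside theorem and halves the number of hidden layers. It occupies sections 2 and 3. Section 4, which the main proof does not need, adapts it to every $n$.

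## 2 Deep Belief Nets

We code the states of a layer by $H_n=\{-1,1\}^n$. The change from $\{0,1\}^n$ is affine, so it does not alter the model. An *edge of direction $i$* is a pair of vectors of $H_n$ that differ in coordinate $i$ only.

A DBN with $\ell$ hidden layers has $\ell+1$ layers in all, each of size $n$. The top two form an RBM. Summing out the upper one leaves, on the lower one, a distribution proportional to

$$e^{f_0(\mathbf v)}\prod_{j=1}^n\left(1+e^{f_j(\mathbf v)}\right), \tag{1}$$

where $f_0,\dots,f_n$ are arbitrary affine functions. Every further layer $\mathbf v$ is *directed*: given the layer $\mathbf h$ above it, its units are independent, with

$$P(v_i=1\mid \mathbf h)=\mathrm{sigm}(I_i(\mathbf h)),\qquad \mathrm{sigm}(s)=\frac1{1+e^{-s}}, \tag{2}$$

where $I_1,\dots,I_n$ are arbitrary affine functions. The bottom layer is the visible one.

Let $\mathcal D_\ell$ be the closure of the set of visible distributions of DBNs with $\ell$ hidden layers. The output distribution of a layer depends continuously on its input distribution and its transition matrix. Hence a limit of directed layers maps $\mathcal D_\ell$ into $\mathcal D_{\ell+1}$. The identity is such a limit (take $I_i(\mathbf h)=wh_i$ with $w\to\infty$), so $\mathcal D_\ell\subseteq\mathcal D_{\ell+1}$.

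Call a set $S\subseteq H_n$ **$\ell$-reachable** if $\mathcal D_\ell$ contains every distribution concentrated on $S$. Since $\mathcal D_\ell$ is closed, it is enough to check distributions whose support is exactly $S$. The DBN is a *universal approximator* if $H_n$ is $\ell$-reachable. As $H_n$ is finite, this is equivalent to approximation in Kullback–Leibler divergence.

## 3 Twisted Shift Deep Belief Network

### 3.1 Overview

We partition $H_n$ into orbits of size $2n$. The top RBM makes one orbit reachable, and each directed layer adds another by sharing.

### 3.2 Using opposite vectors for sharing

Theorem 2 of Le Roux and Bengio (2010) provides a unit that is random at two neighboring inputs. We use two opposite inputs instead.

**Theorem 1.** *Let $\mathbf a\in H_n$ and $1\le i\le n$. There is a limit of units (2) that flips bit $i$ with any two prescribed probabilities in $(0,1)$ at the inputs $\mathbf a$ and $-\mathbf a$, and copies bit $i$ at every other input.*

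*Proof.* An affine function can take any two values at two distinct points. Choose an affine $g$ such that $\mathrm{sigm}(g(\mathbf a))$ and $\mathrm{sigm}(g(-\mathbf a))$ are the required probabilities of $v_i=1$, and set

$$I_i(\mathbf h)=g(\mathbf h)+w\,\big[\,n h_i-a_i\langle \mathbf a,\mathbf h\rangle\,\big].$$

The bracket vanishes at $\mathbf h=\pm\mathbf a$. At any other input $|\langle\mathbf a,\mathbf h\rangle|<n$, so the bracket is nonzero and has the sign of $h_i$. Let $w\to\infty$. □

### 3.3 Single Orbit

The symmetry we use is the *twisted shift*

$$T(x_1,\dots,x_n)=(-x_n,x_1,\dots,x_{n-1}).$$

It satisfies $T^n\mathbf x=-\mathbf x$, and it maps an edge of direction $i$ to an edge of direction $i+1$ (mod $n$). This map is classical under the name *complemented cycling register* (Golomb, 1967), and its orbits have been used to build Gray codes (Etzion and Paterson, 1996). The following fact about it is well known.

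**Lemma 1.** *If $n=2^t$, every orbit of $T$ in $H_n$ has $2n$ elements.*

*Proof.* Since $T^n\mathbf x=-\mathbf x$, the size of the orbit of $\mathbf x$ divides $2^{t+1}$ but not $2^t$. □

The first orbit will come from the top RBM, through a special case of Theorem 1 of Montúfar and Ay (2011). We include a proof, which condenses theirs (see also Montúfar, 2014).

**Theorem 2.** *A union of $n$ disjoint edges $E_1,\dots,E_n$ is 1-reachable.*

*Proof.* Let $p$ have this union as its support, and let $g_j$ be an affine function equal to $\log p$ at the two points of $E_j$. Let $d_j(\mathbf v)$ be the Hamming distance from $\mathbf v$ to $E_j$. It is affine in $\mathbf v$, because it counts disagreements in the $n-1$ coordinates that are constant on $E_j$. In (1), take

$$f_0=0,\qquad f_j=g_j+w(1-2d_j).$$

The $j$-th factor equals $1+e^wp(\mathbf v)$ on $E_j$, and tends to 1 off $E_j$ as $w\to\infty$. Therefore $e^{-w}$ times (1) tends to $p(\mathbf v)$ for every $\mathbf v$, and the normalized distribution tends to $p$. □

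### 3.4 Multiple Orbits

We can now prove the main theorem.

**Theorem 3.** *If $n=2^t$, a DBN with $\frac{2^n}{2n}+1$ layers of size $n$ is a universal approximator. So is every deeper one, in particular the one with $\frac{2^n}{n}+1$ layers.*

*Proof.* By Lemma 1 there are $2^n/(2n)$ orbits. We show by induction that, for each $\ell\le 2^n/(2n)$, some union of $\ell$ orbits is $\ell$-reachable.

The vector $\mathbf u=(1,\dots,1)$ is a neighbor of $T\mathbf u$. Its orbit is therefore the union of the $n$ disjoint edges $\{T^{2j}\mathbf u,T^{2j+1}\mathbf u\}$, $0\le j<n$, and is 1-reachable by Theorem 2.

Now let $S\ne H_n$ be an $\ell$-reachable union of $\ell$ orbits. Since the cube is connected, there is an edge $\{\mathbf a,\mathbf b\}$ with $\mathbf a\in S$ and $\mathbf b\notin S$. Put

$$\mathbf a_k=T^k\mathbf a,\qquad \mathbf b_k=T^k\mathbf b\qquad(0\le k<2n).$$

By Lemma 1, the $\mathbf a_k$ are distinct points of $S$ and the $\mathbf b_k$ are distinct points outside $S$. Let $p$ be any distribution with support $S'=S\cup\{\mathbf b_0,\dots,\mathbf b_{2n-1}\}$. Moving the mass of each $\mathbf b_k$ onto $\mathbf a_k$ gives a distribution $q$ on $S$, and $q\in\mathcal D_\ell$ by hypothesis.

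One layer undoes this move. The direction of the edge $\{\mathbf a_k,\mathbf b_k\}$ advances cyclically with $k$, so each direction $i$ occurs for exactly two indices, which differ by $n$. The two corresponding vectors $\mathbf a_k$ are opposite. By Theorem 1, we can make unit $i$ flip its bit with probability $p(\mathbf b_k)/q(\mathbf a_k)\in(0,1)$ at each of these two inputs $\mathbf a_k$, and copy its bit at all other inputs. We do this for every $i$.

Since the $\mathbf a_k$ are distinct, exactly one unit is random at the input $\mathbf a_k$. The layer therefore sends $\mathbf a_k$ to $\mathbf b_k$ with probability $p(\mathbf b_k)/q(\mathbf a_k)$ and otherwise leaves it in place. It fixes every input outside the orbit of $\mathbf a$. Hence it maps $q$ to $p$, so $p\in\mathcal D_{\ell+1}$ and $S'$ is $(\ell+1)$-reachable.

This completes the induction. The claim about deeper networks follows from $\mathcal D_\ell\subseteq\mathcal D_{\ell+1}$. □

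For example, when $n=4$ there are two orbits. The RBM produces any distribution on the first row below, and one directed layer shares mass down the columns.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $\mathbf a_k$ | `++++` | `-+++` | `--++` | `---+` | `----` | `+---` | `++--` | `+++-` |
| $\mathbf b_k$ | `+-++` | `-+-+` | `--+-` | `+--+` | `-+--` | `+-+-` | `++-+` | `-++-` |
| random unit | 2 | 3 | 4 | 1 | 2 | 3 | 4 | 1 |

## 4 Universal model of arbitrary width

The hypothesis $n=2^t$ entered only through Lemma 1. For general $n$ some orbits are shorter, and the number of orbits is

$$N_n=\frac1{2n}\sum_{d\mid n,\ d\text{ odd}}\varphi(d)\,2^{n/d},$$

where $\varphi$ is Euler's function (Golomb, 1967; Sloane, 2002, Theorem 3.1). Since $\sum_{d\mid n}\varphi(d)=n$, we have $N_n\le 2^n/(2n)+2^{n/3-1}$. One hidden layer per orbit is still enough.

**Theorem 4.** *For every $n\ge1$, a DBN with $N_n+1$ layers of size $n$ is a universal approximator.*

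*Proof.* Call a vector *regular* if its orbit has $2n$ elements. The vector $\mathbf u$ is regular, because for $1\le k\le n$ the first entry of $T^k\mathbf u$ is $-1$. The induction of Theorem 3 therefore starts as before.

We claim that, of two vectors at Hamming distance 2, at least one is regular. We adapt a device that Mykkeltveit (1972) used for the ordinary cyclic shift. Let $\zeta$ be a primitive $2n$-th root of unity and put $z(\mathbf x)=\sum_j x_j\zeta^j$. Then $z(T\mathbf x)=\zeta z(\mathbf x)$, so $z$ vanishes at every vector that is not regular. If two vectors differ exactly in coordinates $i$ and $j$, their values of $z$ differ by $\pm2\zeta^i\pm2\zeta^j$. This is nonzero because $0<|i-j|<n$, which proves the claim.

In the inductive step, choose $\mathbf b\notin S$ with as few negative entries as possible. It has at least one, since $\mathbf u\in S$, and changing the sign of any of them gives a neighbor in $S$. If there is just one such neighbor, it is $\mathbf u$. Otherwise two such neighbors are at distance 2 from each other. In both cases $\mathbf b$ has a regular neighbor $\mathbf a\in S$.

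With this choice the $\mathbf a_k$ are distinct, while each point of the orbit of $\mathbf b$ occurs the same number $m$ of times among the $\mathbf b_k$. Define $q$ by moving mass $p(\mathbf b_k)/m$ from $\mathbf b_k$ to $\mathbf a_k$ for each $k$. The layer of Theorem 3, with flip probabilities $p(\mathbf b_k)/(m\,q(\mathbf a_k))$, again maps $q$ to $p$. □

## 5 Conclusion

The theorem of Le Roux and Bengio (2010) follows from an induction over the orbits of the twisted shift. The $2n$ images of an edge use each direction twice, at opposite points of the cube, and one sigmoidal unit can serve two opposite points. Each layer thus performs $2n$ transfers, a rate that Montúfar and Ay (2011) discussed but did not attain with Gray codes. This gives $2^n/(2n)$ hidden layers when $n$ is a power of two, and $(1+o(1))\,2^n/(2n)$ in general.

Counting parameters gives a lower bound of order $2^n/n^2$ on the depth (Montúfar and Ay, 2011). Our construction uses only two of the $n+1$ parameters of each unit to encode the target, and it does not decide whether that order can be attained.
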